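# The Logic of Small Miracles: Axiomatization and Complexity of Counterfactuals over Causal Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-dimensional semantics of Aguilera-Ventura, Liu, Lorini and Rozplokhas, the antecedent of a counterfactual can be made true by changing facts or by changing causal laws, that is, by a 'small miracle'. We ask how the second option affects reasoning. We show that satisfiability over finite contexts is 2EXPTIME-complete. If all states of the finite context must have the same causal base, as in the backtracking reading of counterfactuals, satisfiability becomes undecidable. For arbitrary contexts, in which closest states need not exist, we give a sound and complete axiomatization by finitely many schemas and show that satisfiability is PSPACE-complete.

## 1 Introduction

Lewis' theory of counterfactuals [16] rests on a relation of comparative similarity between worlds. In his account, the closest worlds satisfying an antecedent may break some actual laws by a 'small miracle' [17]. The backtracking reading keeps the laws and changes only the facts. Both readings are used in AI [13, 14].

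Aguilera-Ventura, Liu, Lorini and Rozplokhas [1] make this distinction precise. A state consists of a causal base and a valuation, similarity is computed from the two components, and a small miracle is a minimal change of the base. They express actual cause in this semantics and prove that a succinct model checking problem is PSPACE-complete. They do not study satisfiability, and they leave axiomatization for future work.

Because laws and facts are separated, one can ask a question that has no counterpart in the abstract semantics: *do small miracles make counterfactual reasoning harder or easier?* One might expect them to make it harder, since they add a dimension along which states vary. In this paper, we show that over finite contexts they make an undecidable logic decidable. We also determine the logic of the full class of models defined in [1].

| Contexts | Satisfiability | Validities |
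|---|---|---|
| Arbitrary | PSPACE-complete | Ten schemas over basic conditional logic |
| Finite | 2EXPTIME-complete | Decidable |
| Finite, without miracles | Undecidable | Not recursively enumerable |

The difference comes from an asymmetry in the similarity relation. Two states resemble each other when they both lack a fact, but not when they both lack a law. Laws can therefore be used to glue states together freely, whereas facts alone impose the geometry of a Boolean cube.

Section 2 reviews earlier work and Section 3 recalls the framework. Sections 4, 5 and 6 treat the three rows of the table. The appendices contain the proofs.

## 2 Related Work

The logic of abstract similarity preorders was axiomatized by Burgess [5]. Friedman and Halpern [9] showed that satisfiability for such logics is typically PSPACE-complete, and EXPTIME-complete when all worlds rank the same set of worlds. There each world has its own ordering. Here all orderings are computed from the same states, which constrains them jointly. Ordering worlds by the premises they retain goes back to premise semantics [18].

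The work closest to our question is [2]. It shows that grounding similarity in Hamming distance, over infinitely many atoms, leaves Lewis' logics VC and VCU unchanged. The grounding of [1] uses inclusion instead of cardinality and behaves very differently. With a fixed base, its order is that of Winslett [21]. Eiter and Gottlob [8] study the evaluation of nested counterfactuals on a given knowledge base, while we ask whether a suitable context exists. Lorini [19] gives complexity results for several modal languages over causal bases. To our knowledge, they do not cover nested counterfactuals under the two-dimensional order.

Several techniques are borrowed. Infinite chains of ever better copies are a known way to remove unwanted maximal worlds in preference semantics (see [11]). We also use Ladner's methods for S4 [15], Pratt's elimination method [20], and the finite model property of the guarded fragment [10]. Periodic tilings have recently been coded in finite powerset structures, for a different language, by Almeida and Knudstorp [3].

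## 3 Formal Framework

We recall the definitions of [1] and restate similarity in a form suited to the proofs.

### 3.1 Semantics

Let $\mathbb P$ be a countably infinite set of atoms.

**Definition 1 (State and model).** A *state* is a pair $S=(C,V)$, where $V\subseteq\mathbb P$ and the *causal base* $C$ is a set of propositional formulas true in $V$. A *context* is a set $U$ of states. A *model* is a pair $(S,U)$ with $S\in U$.

A state $(C',V')$ is at least as similar to $(C,V)$ as $(C'',V'')$ is if
$$C\cap C''\subseteq C\cap C'\quad\text{and}\quad V\Delta V'\subseteq V\Delta V''.$$

### 3.2 Language

Formulas are given by
$$\varphi::=p\mid\top\mid\triangle\omega\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\Rightarrow\varphi,$$
where $\omega$ is propositional. We write $\Rightarrow$ for the counterfactual $\Box\!\!\to$ of [1], and $\to$ for material implication.

At $S=(C,V)$, the atom $p$ holds if $p\in V$, and $\triangle\omega$ holds if $\omega\in C$. A $\chi$-state of $U$ is *closest* to $S$ if no $\chi$-state of $U$ is strictly more similar to $S$. The conditional $\chi\Rightarrow\theta$ holds at $S$ if all closest $\chi$-states satisfy $\theta$. We abbreviate
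$$\Box\psi=(\top\Rightarrow\psi),\qquad\Diamond\psi=\neg\Box\neg\psi,\qquad\mathsf A\psi=(\neg\psi\Rightarrow\bot).$$

### 3.3 Some Properties

A *feature* is a formula $p$, $\neg p$ or $\triangle\omega$. Let $F(S)$ be the set of features true at $S$. The *overlap* of two states and the *interval* between them are
$$S\sqcap T=F(S)\cap F(T),\qquad [S,T]=\{S'\in U:S\sqcap T\subseteq F(S')\}.$$
Similarity to $S$ is exactly inclusion of overlaps with $S$. Thus the closest $\chi$-states are those with maximal overlap. We call the members of $[S,S]$ the *extensions* of $S$.

**Proposition 2.** *In every context:*

- **(F1)** *If $T_1,T_2\in[S,T]$, then $[T_1,T_2]\subseteq[S,T]$.*
- **(F2)** *If $T$ is a closest $\chi$-state to $S$, then every $\chi$-state $T'\in[S,T]$ is closest too, and $S\sqcap T'=S\sqcap T$.*
- **(F3)** *$\Box\psi$ holds at $S$ iff $\psi$ holds at all extensions of $S$.*
- **(F4)** *If $U$ is finite and $T$ satisfies $\chi$, then $[S,T]$ contains a closest $\chi$-state to $S$.*

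By (F4), in a finite context $\mathsf A\psi$ says that $\psi$ holds everywhere. This can fail in infinite contexts.

**Example 1 (Ever smaller miracles).** Let $L=\{l_1,l_2,\dots\}$ consist of atoms other than $p,q$, and let $C_k=\{l_i\leftrightarrow\top:1\le i\le k\}$. Take the states
$$S=\Big(\bigcup_kC_k,\,L\Big),\qquad T_0=(\emptyset,L\cup\{p,q\}),\qquad T_k=(C_k,L\cup\{p\})\ \ (k\ge1).$$
Each $T_{k+1}$ is strictly more similar to $S$ than $T_k$ is. So $S$ satisfies $(p\Rightarrow\bot)\wedge\neg((p\wedge q)\Rightarrow\bot)$, which is unsatisfiable in finite contexts.

## 4 Arbitrary Contexts

We begin with validity as defined in [1], that is, truth in all models.

**Definition 3 (The system SM).** SM has the propositional tautologies, modus ponens and the two rules of basic conditional logic [7]:

- from $\chi\leftrightarrow\chi'$ infer $(\chi\Rightarrow\psi)\leftrightarrow(\chi'\Rightarrow\psi)$;
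- from $\bigwedge_{i=1}^k\psi_i\to\psi$ infer $\bigwedge_{i=1}^k(\chi\Rightarrow\psi_i)\to(\chi\Rightarrow\psi)$, for $k\ge0$.

Its other axioms are the following, where $\gamma$ ranges over features.

| Name | Schema |
|---|---|
| Id | $\chi\Rightarrow\chi$ |
| Sh | $((\chi\wedge\xi)\Rightarrow\psi)\to(\chi\Rightarrow(\xi\to\psi))$ |
| T | $\Box\psi\to\psi$ |
| Cen | $(\Diamond\chi\wedge\Box\psi)\to(\chi\Rightarrow\psi)$ |
| Law | $\triangle\omega\to\omega$ |
| Pers | $\gamma\to\Box\gamma$ |
| Feat | $(\gamma\wedge(\chi\Rightarrow\psi))\to((\chi\wedge\gamma)\Rightarrow\psi)$ |
| Up | $(\chi\Rightarrow\psi)\to(\chi\Rightarrow\Box(\chi\to\psi))$ |
| Down | $(\Diamond\chi\Rightarrow\psi)\to(\chi\Rightarrow\psi)$ |
| Max | $\gamma\to(\chi\Rightarrow(\Diamond(\chi\wedge\gamma)\to\gamma))$ |

Feat collects three validities from Proposition 1 of [1]. Up and Down reflect the fact that adding laws to a state never makes it less similar. Max excludes needless miracles: a closest $\chi$-state keeps every actual law that one of its $\chi$-extensions has.

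**Theorem 4.** *A formula is true in all models iff it is derivable in SM.*

In the completeness proof, each state receives infinitely many laws of its own. Some are reserved for the witnesses of its false conditionals. The others serve, as in Example 1, to keep unwanted states from being closest. The same construction yields a decision procedure.

**Theorem 5.** *Satisfiability over arbitrary contexts is PSPACE-complete.*

## 5 Finite Contexts

Infinite chains of miracles are unavailable in a finite context. A satisfied antecedent then always has closest states, and reasoning becomes much harder.

**Theorem 6.** *Satisfiability over finite contexts is 2EXPTIME-complete. It remains 2EXPTIME-hard over finite contexts whose states all have the same valuation.*

For the upper bound, we show that exponentially many laws per state suffice. The ways in which a state shares its laws with others can then be recorded in a description of exponential size. An elimination procedure finds mutually compatible descriptions, and the finite model property of the guarded fragment assembles them into a finite context.

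For the lower bound, the extensions of one state store an exponentially long tape. A counterfactual compares the tapes stored at two states.

## 6 Contexts without Miracles

We now remove the possibility of changing the laws.

**Definition 7.** A context is *miracle-free* if all its states have the same causal base. The *backtracking context* of a finite base $C$ is $\mathbf B_C=\{(C,V):V\models C\}$.

**Theorem 8.** *Satisfiability is undecidable, and the validities are not recursively enumerable, over each of the following classes:*

1. *finite miracle-free contexts;*
2. *backtracking contexts of finite bases;*
3. *backtracking contexts of a single equation $e\leftrightarrow\omega$, where $e$ does not occur in $\omega$.*

*This holds already for formulas without $\triangle$ in which conditionals are nested to depth three, including in antecedents.*

Without miracles, a closest $\chi$-state is the only $\chi$-state in its interval. This lets a formula name two opposite corners of a cube and split the atoms between them into two axes, on which a tiling can be coded.

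## 7 Conclusion

We have axiomatized the two-dimensional logic of counterfactuals over arbitrary contexts and found its exact complexity over arbitrary and over finite contexts. In the finite case, forbidding small miracles destroys decidability. In particular, no recursive axiomatization captures the finite miracle-free logic.

Two questions remain open. The first is to find a natural axiom system for finite contexts. The second is whether the finite miracle-free logic is decidable when all antecedents are propositional.

# Appendices

## A Some Preliminaries

**Proof of Proposition 2.** In (F1) we have $S\sqcap T\subseteq T_1\sqcap T_2$. (F2) restates the maximality of $S\sqcap T$. (F3) holds because $F(S)$ is the greatest possible overlap with $S$. For (F4), take a $\chi$-state of $[S,T]$ with maximal overlap; any state with a larger overlap also lies in $[S,T]$. ∎

Fix a formula $\varphi$ of length $n$. Let $\Phi$ consist of its subformulas, with $\triangle\omega$ counted as atomic, and of $p,\neg p$ for every atom $p$ occurring anywhere in $\varphi$. Let $\Lambda$ be the set of features in $\Phi$.

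A *type* is a set $t\subseteq\Phi$ that respects $\top,\neg,\wedge$ and satisfies $t\cap\mathbb P\models\omega$ whenever $\triangle\omega\in t$. There are at most $2^n$ types. We write $t\sqcap u=t\cap u\cap\Lambda$, and $\mathrm{tp}(S)$ for the set of members of $\Phi$ true at $S$. A type, or an object with that type, is *bad* for $\chi\Rightarrow\theta$ if it contains $\chi$ but not $\theta$.

We build contexts from countable families of *nodes*. A node $x$ has a type $t_x$ and a countable set $B_x$ of *labels*. Put
$$o(x,y)=(B_x\cap B_y)\cup(t_x\sqcap t_y).$$
Identify the labels with atoms not occurring in $\varphi$, let $L$ be the set of all labels used, and define
$$S_x=\big(\{\omega:\triangle\omega\in t_x\}\cup\{l\leftrightarrow\top:l\in B_x\},\ (t_x\cap\mathbb P)\cup L\big).$$

**Lemma 9.** *Suppose that for every node $x$ and every conditional $\chi\Rightarrow\theta$ in $\Phi$:*

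- **(T1)** *if it is in $t_x$, then for every bad node $y$ there is $z$ with $\chi\in t_z$ and $o(x,y)\subsetneq o(x,z)$;*
- **(T2)** *if it is not in $t_x$, then some bad node $y$ has no such $z$.*

*Then $\mathrm{tp}(S_x)=t_x$ for all $x$, in the context formed by these states.*

*Proof.* Apart from literals true in the whole context, $S_x\sqcap S_y$ is a copy of $o(x,y)$. The claim follows by induction on formulas, with (T1) and (T2) giving the case of conditionals. ∎

## B Arbitrary Contexts

### B.1 Proof of Theorem 4

*Soundness.* The rules, Id, T, Law and Pers are immediate. The other axioms hold for these reasons.

- Sh: a closest $\chi$-state satisfying $\xi$ is a closest $(\chi\wedge\xi)$-state.
- Cen: if an extension of $S$ satisfies $\chi$, then all closest $\chi$-states are extensions of $S$.
- Feat: if $\gamma\in S\sqcap T$, then every state more similar than $T$ has $\gamma$. So closest $(\chi\wedge\gamma)$-states are closest $\chi$-states.
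- Up and Max: by (F2), a $\chi$-extension of a closest $\chi$-state is closest and has the same overlap.
- Down: a $\Diamond\chi$-state strictly more similar than $T$ has a $\chi$-extension strictly more similar than $T$. So closest $\chi$-states are closest $\Diamond\chi$-states.

*Completeness.* Let $(P,\sqsubseteq)$ be a preordered set whose points $a$ have types $t_a$. Say that $a$ *excludes* $\chi$ if no $b\sqsupseteq a$ has $\chi\in t_b$. We call $P$ a *pre-model* if the following hold.

**(P1)** If $a\sqsubseteq b$, then $t_a\cap\Lambda\subseteq t_b$, and $b$ is bad for no conditional in $t_a$.

**(P2)** Every conditional $\chi\Rightarrow\theta$ in $\Phi\setminus t_a$ has a bad point $b$ that is a near or a far witness for $a$. It is *near* if $a\sqsubseteq b$. It is *far* if $a$ excludes $\chi$ and, for all $b'\sqsupseteq b$:

- (i) if $\chi\in t_{b'}$, then $t_a\sqcap t_{b'}=t_a\sqcap t_b$;
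- (ii) if $b'$ is bad for a conditional $\chi'\Rightarrow\theta'$ in $t_a$, then some point $c$ excludes $\chi$ and has $\{\chi'\}\cup(t_a\sqcap t_b)\subseteq t_c$.

Completeness follows from the next two lemmas.

**Lemma 10.** *The maximal SM-consistent sets form a pre-model, where $t_a=a\cap\Phi$, and $a\sqsubseteq b$ iff $\{\psi:\Box\psi\in a\}\subseteq b$.*

*Proof.* Write $aR_\chi b$ if $\psi\in b$ whenever $(\chi\Rightarrow\psi)\in a$. The relation $\sqsubseteq$ is $R_\top$. It is reflexive by T and transitive by Up. By the second rule and Id, if $(\chi\Rightarrow\theta)\notin a$, then $aR_\chi b$ for some $b$ containing $\chi\wedge\neg\theta$. In particular, $\Diamond\chi\in a$ iff some $b\sqsupseteq a$ contains $\chi$.

(P1) follows from Pers and from $(\chi\Rightarrow\theta)\to\Box(\chi\to\theta)$, a consequence of Sh.

For (P2), take a bad $b$ with $aR_\chi b$. If $\Diamond\chi\in a$, then $b$ is near by Cen. Otherwise $a$ excludes $\chi$. Let $b'\sqsupseteq b$.

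For (i), suppose $\chi\in b'$ and $\gamma\in t_a\sqcap t_{b'}$. Then $\Diamond(\chi\wedge\gamma)\in b$, so $\gamma\in b$ by Max. The reverse inclusion follows from (P1).

For (ii), let $g$ be the conjunction of $t_a\sqcap t_b$, and suppose there is no suitable $c$. Then $(\chi'\wedge g)\to\Diamond\chi$ is derivable. Since $\chi'\wedge g\in b'$, we get $\Diamond\chi\in b'$. Down gives $aR_{\Diamond\chi}b$, and then Up gives $aR_{\Diamond\chi}b'$. By Feat, $a$ contains $(\chi'\wedge g)\Rightarrow\theta'$. By the first rule and Sh, it therefore contains $\Diamond\chi\Rightarrow((\chi'\wedge g)\to\theta')$. Hence $\theta'\in b'$, although $b'$ is bad. ∎

**Lemma 11.** *For every point $a$ of a pre-model, some context has a state of type $t_a$ all of whose extensions have types of points above $a$.*

*Proof.* We create nodes one at a time. To *create $(b,E)$* is to add a node $x$ with point $a_x=b$, type $t_b$ and labels $B_x=E\cup N_x$. Here $E$ consists of labels of older nodes and $N_x$ is a fresh countably infinite set. For each conditional $\chi\Rightarrow\theta$ in $\Phi\setminus t_x$, we fix a witness, near if possible. If it is a far witness $b'$, we *mark* a separate label of $N_x$ with $(\chi,b')$.

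We maintain two invariants for all nodes $w,y$.

- **(I1)** If $N_w\cap B_y$ is infinite, then $a_w\sqsubseteq a_y$.
- **(I2)** If $l\in N_w\cap B_y$ is marked $(\chi,b)$ and $a_y$ does not exclude $\chi$, then $B_w\cap B_y=\{l\}$ and $b\sqsubseteq a_y$.

Start by creating $(a,\emptyset)$. Then perform all the following tasks in a fair order.

(a) For each near witness $b$ fixed for $x$, create $(b,B_x)$.

(b) For each label $l$ marked $(\chi,b)$, create $(b,\{l\})$.

(c) Let $y$ be bad for a conditional $\chi'\Rightarrow\theta'$ in $t_x$. By (I1) and (P1), $N_x\cap B_y$ is finite. Choose an unmarked $l'\in N_x\setminus B_y$ and put $E=(B_x\cap B_y)\cup\{l'\}$. There are two cases.

- (c1) Some $l\in N_x\cap B_y$ is marked $(\chi,b)$, and $a_y$ does not exclude $\chi$. By (I2), $E=\{l,l'\}$ and $b\sqsubseteq a_y$. Create $(c,E)$, where $c$ is given by (ii) for $b'=a_y$. Applying (P1) and (i) to a $\chi$-point above $a_y$ gives $t_x\sqcap t_y\subseteq t_x\sqcap t_b\subseteq t_c$.
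- (c2) Otherwise, create $(a_y,E)$.

We check the invariants. Suppose first that $w$ is the new node. No older node has a label in $N_w$. For the pair $(w,w)$, (I1) is trivial and (I2) is vacuous, since $a_w$ excludes the antecedents in its marks.

Now let $w$ be old and the second node new. In (a), both invariants pass from the pair $(w,x)$, because $a_x\sqsubseteq b$ and exclusion is inherited upwards. In (b) they are immediate. In (c1), $E$ is finite, its only marked label is $l$, and $c$ excludes $\chi$. In (c2), (I1) passes from the pair $(w,y)$. For (I2), suppose its premise holds for some $l\in N_w\cap E$. Then $l\in B_x\cap B_y$, and $w\ne x$ because we are not in case (c1). So $w$ is older than $x$, and $l'\notin B_w$. Thus $B_w\cap E\subseteq B_w\cap B_y$, and (I2) also passes from $(w,y)$.

Task (c) ensures (T1). For (T2), the node created in (a) has the greatest possible overlap with $x$. The node created in (b) for $l\in N_x$ has overlap $\{l\}\cup(t_x\sqcap t_b)$. By (I2) and (i), every $\chi$-node holding $l$ has this same overlap with $x$.

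So Lemma 9 applies. Finally, if $S_y$ extends $S_x$, then $N_x\subseteq B_y$, and $a_x\sqsubseteq a_y$ by (I1). ∎

### B.2 Proof of Theorem 5

**Membership.** Let $\Phi_d$ consist of the members of $\Phi$ of conditional depth at most $d$. Lemmas 9–11 hold with $\Phi_d$ in place of $\Phi$. A *level-$d$ query* asks whether $\alpha\wedge\Box\beta$ is satisfiable, where $\alpha,\beta$ are Boolean combinations of members of $\Phi_d$. Satisfiability of $\varphi$ is such a query. At level $0$, one-state contexts suffice, so we search for a type making $\alpha\wedge\beta$ true.

Let $d>0$, and take types over $\Phi_d$. For a conditional $\chi\Rightarrow\theta$ in $\Phi_d\setminus t$, let $\mathrm{Far}(t,\chi,\theta)$ say that some bad point $b$ of the pre-model of Lemma 10 satisfies (i) and (ii) for all $b'\sqsupseteq b$, with $t$ in place of $t_a$. By Theorem 4, this holds iff for some $G\subseteq t\cap\Lambda$ the formula
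$$\chi\wedge\neg\theta\wedge\bigwedge G\wedge\Box\beta_G$$
is satisfiable. Here $G$ stands for $t\sqcap t_b$, and $\beta_G$ is the conjunction of:

- $\neg(\chi\wedge\gamma)$, for all $\gamma\in(t\cap\Lambda)\setminus G$;
- $\chi'\to\theta'$, for all conditionals $\chi'\Rightarrow\theta'$ in $t$ such that $\chi'\wedge\bigwedge G\wedge\Box\neg\chi$ is unsatisfiable.

Thus Far is decided by level-$(d-1)$ queries of size polynomial in $n$.

Let $\mathcal K$ consist of $\Lambda$ and of the formulas $\chi\to\theta$ and $\neg\chi$, for all conditionals $\chi\Rightarrow\theta$ in $\Phi_d$. An *entry* is a pair $(t,K)$ with $K\subseteq\mathcal K$ such that:

- $t$ makes $\beta$ and all members of $K$ true;
- $K$ includes $t\cap\Lambda$, and contains $\chi\to\theta$ whenever $(\chi\Rightarrow\theta)\in t$.

Order entries by inclusion of their second components. A conditional $\chi\Rightarrow\theta$ in $\Phi_d\setminus t$ is a *demand* of $(t,K)$ unless both $\neg\chi\in K$ and $\mathrm{Far}(t,\chi,\theta)$ hold. A set of entries is *saturated* if every demand of a member has a bad member above that member.

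We claim that $\alpha\wedge\Box\beta$ is satisfiable iff some saturated set has an entry making $\alpha$ true. For the forward direction, take the entries $(t_a,\{\kappa\in\mathcal K:\Box\kappa\in a\})$ for all maximal consistent $a$ containing $\Box\beta$. A demand has no far witness, so it has a near one by Lemma 10. Conversely, the disjoint union of a saturated set with the pre-model of Lemma 10 is a pre-model. Lemma 11 then gives a state satisfying $\alpha\wedge\Box\beta$.

To search for a saturated set, choose $K$ and at most $n+1$ entries with second component $K$, one of which makes $\alpha$ true. For each of their demands $\chi\Rightarrow\theta$ for which none of them is bad, recurse with $\chi\wedge\neg\theta$ in place of $\alpha$ and a strictly larger $K$. The entries of a successful search form a saturated set. The search is complete, since for each $K$ we need only the entry for $\alpha$ and one bad entry per conditional.

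The recursion has depth $O(n)$, all choices can be enumerated in polynomial space, and there are at most $n+1$ levels. So the total space is polynomial.

**Hardness.** A *letter* is a feature $\triangle(l\leftrightarrow\top)$. Any family of sets of letters gives a context with a single valuation, in which overlaps correspond to intersections.

A *register* of length $k$ consists of letters $r_{i,b}$ for $1\le i\le k$ and $b\in\{0,1\}$. Let $\mathit{lev}_i$ say that exactly one of $r_{j,0},r_{j,1}$ holds for each $j\le i$, and neither holds for $j>i$. Put
$$\mathit{Tree}=\mathit{lev}_0\wedge\Box\bigwedge_{i<k,\ b}\big(\mathit{lev}_i\to\Diamond(\mathit{lev}_{i+1}\wedge r_{i+1,b})\big).$$
This formula is satisfied in the context of all prefixes of $k$-bit strings. Since letters persist in extensions, it forces every prefix spelled by an extension to have both continuations.

Given a QBF $Q_1p_1\dots Q_kp_k\,\psi$, obtain $\psi_k$ from $\psi$ by replacing each $p_i$ with $r_{i,1}$. Let $\psi_{i-1}$ be $\Box(\mathit{lev}_i\to\psi_i)$ if $Q_i=\forall$, and $\Diamond(\mathit{lev}_i\wedge\psi_i)$ otherwise. Wherever $\mathit{Tree}$ holds, $\psi_0$ has the truth value of the QBF. So $\mathit{Tree}\wedge\psi_0$ is satisfiable iff the QBF is true. ∎

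## C Finite Contexts

### C.1 Proof of Theorem 6: Membership

A *chart* $c$ consists of:

- a type $t$;
- a finite family $\mathcal D$ of finite sets of labels, closed under intersection, with a nonempty greatest member $B$;
- for each $D\in\mathcal D$, a set $\pi(D)$ of types containing $t$; the pairs $(D,u)$ with $u\in\pi(D)$ are *allowed*;
- a set of allowed pairs, called *required*.

The type of a pair $(D,u)$ is $u$, and its overlap is $D\cup(t\sqcap u)$. For every conditional $\chi\Rightarrow\theta$ in $\Phi$, a chart must satisfy:

- **(C1)** if it is in $t$, then every allowed bad pair has a strictly smaller overlap than some required pair whose type contains $\chi$;
- **(C2)** if it is not in $t$, then some required bad pair has maximal overlap among the allowed pairs whose type contains $\chi$.

The *size* of $c$ is $\max(|\mathcal D|,|B|)$. Let $c|D$ be the restriction of $\pi$ to the members of $\mathcal D$ included in $D$. A chart $c'$ *supports* a required pair $(D,u)$ of $c$ if it has type $u$, its family contains $D$, and $c'|D=c|D$. A class of charts, closed under renaming labels, is *self-supporting* if every required pair of a member is supported by a member.

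**Lemma 12.** *If a self-supporting class of charts of bounded size has a member whose type contains $\varphi$, then $\varphi$ is satisfiable in a finite context.*

*Proof.* Build a tree of nodes carrying charts, starting from that member. For each node and each of its required pairs $(D,u)$, add a child carrying a supporting chart, with the labels outside $D$ renamed to fresh ones. Let $t_x$ and $B_x$ be the type and the greatest set of the chart $c_x$ at $x$. The nodes holding a given label form a connected subtree.

We claim that for all $x,y$, the set $E=B_x\cap B_y$ belongs to both families and $c_x|E=c_y|E$. This is clear for equal or adjacent nodes. Otherwise, let $y'$ be the neighbour of $y$ on the path to $x$. By connectedness,
$$E=(B_x\cap B_{y'})\cap(B_{y'}\cap B_y).$$
By induction both factors are in $\mathcal D_{y'}$, hence so is $E$. The chart at $y'$ agrees with $c_x$ below the first factor and with $c_y$ below the second. This proves the claim.

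Since $t_y\in\pi_y(E)=\pi_x(E)$, the tree satisfies:

- **(R1)** for every required pair $(D,u)$ of a node, some node $y$ has $t_y=u$ and $D\subseteq B_y$;
- **(R2)** for all $x,y$, some allowed pair $(D,t_y)$ of $x$ has $B_x\cap B_y\subseteq D$.

There are finitely many charts in the class up to renaming. Give each a predicate $Q_c$ with one argument per label, and regard a node as a true atom $Q_c(\bar l)$. Consider the sentences $\exists\bar v\,Q_c(\bar v)$ for the root chart, and $\forall\bar v\,(Q_c(\bar v)\to\bigwedge_{i<j}v_i\ne v_j)$ for all $c$.

Add sentences $\forall\bar v\,(Q_c(\bar v)\to\eta)$ expressing (R1) and (R2). Here $\eta$ is built from formulas $\exists\bar w\,Q_{c'}(\bar z)$, where $\bar z$ lists $\bar w$ and some of $\bar v$. For (R1), $\eta$ is the disjunction of those in which $c'$ has type $u$ and $\bar z$ contains the variables of $D$. For (R2), it is the negation of any one in which the variables of $\bar v$ occurring in $\bar z$ lie in no $D$ with $t_{c'}\in\pi_c(D)$.

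These finitely many sentences are guarded, and the tree satisfies them. Every satisfiable sentence of the guarded fragment with equality has a finite model [10]. The true atoms of such a model form a finite family of nodes satisfying (R1) and (R2).

In this family, each overlap $o(x,y)$ is included in that of an allowed pair of type $t_y$. Conversely, the overlap of each required pair is included in that of a node of the same type. Hence (C1) implies (T1), and (C2) implies (T2). Apply Lemma 9. ∎

**Lemma 13.** *If $\varphi$ is satisfiable in a finite context $U$, then there is such a class whose charts have size at most $m=2^{O(n^3)}$.*

*Proof.* Each set $D$ will have a *region* $h(D)$, which is $U$ or an interval. Larger sets will have smaller or equal regions, and $\pi(D)$ will be the set of types realized in $h(D)$.

A chart is built from an intersection-closed family containing $\emptyset$, with regions and a greatest member $D_0$, together with a state $S\in h(D_0)$. Its type is $\mathrm{tp}(S)$. Initially the family is $\{\emptyset\}$, $h(\emptyset)=U$, and $S$ satisfies $\varphi$.

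To *refine $D$ by a state $T\in h(D)$* is to add $D\cup\{l\}$ for a fresh label $l$, give it the region $[S,T]$, and require $(D\cup\{l\},\mathrm{tp}(T))$. This preserves closure under intersection. All regions contain $S$, so $[S,T]\subseteq h(D)$ by (F1).

*Step 1.* For each conditional $\chi\Rightarrow\theta$ in $\Phi$ that is false at $S$ and has no bad state in $[S,S]$, refine $\emptyset$ by a bad closest $\chi$-state.

*Step 2.* Consider every $D$, including those added in this step, every conditional $\chi\Rightarrow\theta$ in $\mathrm{tp}(S)$, and every bad $u\in\pi(D)$. Pick $T'\in h(D)$ of type $u$, and refine $D$ by a closest $\chi$-state in $[S,T']$.

By (F2), the new region has no bad state for this conditional, whereas $h(D)$ had one. So at most $n$ such refinements occur in succession. Step 2 therefore multiplies the number of sets by at most $(n2^n+1)^n$.

*Step 3.* Add the set $B$ consisting of all labels in the family and one fresh label, with region $[S,S]$. For each false conditional not treated in Step 1, require $(B,\mathrm{tp}(T))$. Here $T=S$ if $S$ is bad. Otherwise $T$ is a bad state in $[S,S]$ with $F(T)$ maximal.

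Step 2 ensures (C1), since $[S,S]$ has no bad state for a conditional true at $S$. For (C2), the pairs of Step 3 have the greatest possible overlap. Consider a pair $(\{l\},\mathrm{tp}(T))$ of Step 1. By (F2), all $\chi$-states of $[S,T]$ give the same overlap. A set properly including $\{l\}$ has a region that contains $S$ and is properly included in $[S,T]$. That region has no $\chi$-state $T'$, since it would then include $[S,T']=[S,T]$. So (C2) holds.

A pair of Step 3 with $T=S$ is supported by the chart itself. For every other required pair $(D,\mathrm{tp}(T))$, repeat the construction with the sets included in $D$ and the state $T$. Every new set contains a fresh label, so the resulting chart supports the pair. The charts obtained in this way, with their renamings, form a self-supporting class.

It remains to bound their size. Let the *parent* of $D\cup\{l\}$ be $D$, and let the parent of $B$ be $D_0$. Regions decrease along the chain of parent links leading from $\emptyset$ to any set. This chain has at most one link from Step 1 and at most $n$ from Step 2.

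Suppose a link from Step 3 directly follows another. Its chart was then built for a pair of Step 3. So it leads from a region $[S,S]$ to a region $[T,T]$ where, for some conditional, $S$ is not bad and $T$ is the only bad state of $[T,T]$. The same conditional cannot account for a later such link, from $[S',S']$ to $[T',T']$. Indeed, $T'\in[S',S']\subseteq[T,T]$ would force $T'=T$, hence $S'=T$, making $S'$ bad. So there are at most $n$ such links. There are at most $n+2$ other links from Step 3, and the chain has length at most $3n+3$.

Let $\#D$ be the number of members of the family included in $D$. A refinement increases this number by one, and
$$\#B\le(\#D_0+n)(n2^n+1)^n+1.$$
Thus $\#B\le2^{O(n^3)}$. Each new set brings exactly one new label, so $|B|<\#B$ by induction along the chain. ∎

To decide finite satisfiability, list the charts of size at most $m$ up to renaming. Repeatedly delete any chart with a required pair that no renaming of a remaining chart supports. Accept iff the type of some surviving chart contains $\varphi$. Lemmas 12 and 13 show that this is correct. The running time is $2^{\mathrm{poly}(m,2^n)}$, which is doubly exponential. ∎

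### C.2 Proof of Theorem 6: Hardness

Alternating exponential space equals 2EXPTIME [6]. Fix an alternating machine with binary branching that uses exponential space, halts on all branches, and has a deterministic first step.

For a given input, a configuration maps the cells of a cyclic tape of exponential length to symbols, which also record the head and the control state. We may assume that the cells and the symbols are all the bit strings of two fixed lengths. A *key* is a pair of a cell and a symbol. We identify a configuration with its set of keys.

A *move* is a pair $\mu=de$ of bits. The machine takes branch $d$ in a universal state and branch $e$ in an existential one. A move acts by a local rule $\delta_\mu$ on triples of symbols. The rule fixes accepting configurations and is undefined when the middle symbol carries the rejecting state.

Let $\mathit{Win}$ be the largest set of configurations such that, for every $c\in\mathit{Win}$ and every $d$, some $\delta_{de}(c)$ is defined and in $\mathit{Win}$. If $c_0$ is the initial configuration, the machine accepts iff $\delta_{00}(c_0)\in\mathit{Win}$.

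A *window* is a tuple $(a,s_-,s,s_+)$, written as a $k$-bit string. Its *premises* are the keys $(a-1,s_-)$, $(a,s)$ and $(a+1,s_+)$. Its *$\mu$-conclusion* is $(a,\delta_\mu(s_-,s,s_+))$, if defined.

**The formula.** We use letters and registers as in B.2. Each phase $j\in\mathbb Z_3$ has its own register for windows and letters $m_{j,\mu}$, $\mathit{no}_j$, $\mathit{out}_j$. All phases share a register for keys and a letter $g$. Let $\mathit{full}$ say that every position of the key register has at least one true letter.

Let $\beta_{j,\mu}$ be a Boolean formula of polynomial size saying that the key register spells exactly one key, and that either:

- $\mathit{no}_j$ holds and the key is a premise of the window in register $j$; or
- $\mathit{out}_j$ holds and the key is the $\mu$-conclusion of that window.

Put
$$\mathit{pos}_{j,\mu}=m_{j,\mu}\wedge\mathit{lev}^j_0,\qquad\nu_{j,d}=\mathit{pos}_{j,d0}\vee\mathit{pos}_{j,d1}\vee(g\wedge\mathit{full}).$$
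Let $\iota$ say that the key register spells a key of $c_0$. Our formula is the conjunction of $\mathit{pos}_{0,00}\wedge\Box(\mathit{no}_0\to\neg\iota)$ and, for all $j,\mu,d$:

- **(H1)** $\mathsf A\big(\mathit{pos}_{j,\mu}\to(\mathit{Tree}^j\wedge\Box(\mathit{lev}^j_k\to\beta_{j,\mu}))\big)$;
- **(H2)** $\mathsf A\big(\mathit{out}_j\to((\mathit{no}_{j+1}\vee g)\Rightarrow g)\big)$;
- **(H3)** $\mathsf A\big(\mathit{pos}_{j,\mu}\to(\neg(\nu_{j+1,d}\Rightarrow\bot)\wedge(\nu_{j+1,d}\Rightarrow\neg g))\big)$.

**A finite model implies acceptance.** Say that $S$ *represents* $(j,c,\mu)$ if it satisfies $\mathit{pos}_{j,\mu}$ and none of its $\mathit{no}_j$-extensions spells a key of $c$. The initial state represents $(0,c_0,00)$.

Let $S$ represent $(j,c,\mu)$. By (H1), each window whose premises are in $c$ is spelled by an extension of $S$. That extension must satisfy the second alternative of $\beta_{j,\mu}$. So $c'=\delta_\mu(c)$ is defined, and each of its keys is spelled by an $\mathit{out}_j$-extension of $S$.

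Fix $d$. By (H3), there is a closest $\nu_{j+1,d}$-state $S'$, and it satisfies some $\mathit{pos}_{j+1,de}$. By (H3) and (F2), no state of $[S,S']$ satisfies $g\wedge\mathit{full}$.

Suppose a $\mathit{no}_{j+1}$-extension $T'$ of $S'$ spells a key of $c'$. Take an $\mathit{out}_j$-extension $T$ of $S$ spelling the same key. By (H2) and (F4), $[T,T']$ contains a $g$-state. This state has the letters of the common key, so it satisfies $\mathit{full}$. It lies in $[S,S']$ by (F1), a contradiction.

Hence $S'$ represents $(j+1,c',de)$. The configurations $\delta_\mu(c)$ arising from represented triples therefore have the closure property defining $\mathit{Win}$, and the machine accepts.

**Acceptance implies a finite model.** Take further letters $z_{j,c}$. For each $(j,c,\mu)$ with $\delta_\mu(c)\in\mathit{Win}$, include the following sets of letters:

- the *root* $\{m_{j,\mu},z_{j,c},z_{j+1,\delta_\mu(c)}\}$;
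- the root together with any proper prefix of a window in register $j$;
- for each window, a *leaf* extending the root by that window. If all premises are in $c$, the leaf also has $\mathit{out}_j$ and the $\mu$-conclusion. Otherwise it has $\mathit{no}_j$ and one premise not in $c$.

For each $\mathit{out}_j$-leaf $y$ and each $\mathit{no}_{j+1}$-leaf $y'$, also include the *blocker* $(y\cap y')\cup\{\mathit{out}_j,g\}$.

The $\mathit{pos}$-states are the roots, and the extensions of a root are the sets listed with it. This gives (H1), and the initial conjunct at the root for $(0,c_0,00)$. (H2) holds at a leaf $y$ because each blocker for $y,y'$ is strictly more similar to $y$ than $y'$ is. It holds at a blocker because all its extensions contain $g$.

If a blocker satisfies $\mathit{full}$, its two leaves spell the same key. This key belongs to the successor configuration of $y$ but not to the configuration of $y'$. So the leaves share no letter $z_{i,c}$, and the blocker shares no letter with any root. By the definition of $\mathit{Win}$, each root of phase $j$ shares a letter with a root satisfying $\nu_{j+1,d}$. This gives (H3). The context is finite and has a single valuation. ∎

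## D Proof of Theorem 8

A tile system is a finite set of tiles with horizontal and vertical matching relations. We use the theorem of Gurevich and Koryakov [12], also proved in [4]: no decidable set contains all systems that tile some torus $\mathbb Z_N^2$ and omits all systems that do not tile $\mathbb N^2$.

We need two observations. First, let $Z$ be a finite set containing the atoms of $C$ and $\varphi$. Then $\varphi$ holds at $(C,V)$ in $\mathbf B_C$ iff it holds at $(C,V\cap Z)$ in the finite context $\{(C,V')\in\mathbf B_C:V'\subseteq Z\}$. Indeed, by induction, antecedents depend only on $Z$. So closest states leave the other atoms unchanged, and their restrictions to $Z$ are exactly the closest states in the finite context.

Second, in a miracle-free context, $S\sqcap T=S\sqcap T'$ implies $T=T'$. By (F2), a closest $\chi$-state $T$ is therefore the only $\chi$-state in $[S,T]$. Together with (F4), this shows that in a finite miracle-free context the formula
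$$\langle\alpha,\beta;\xi\rangle=\mathsf A\big(\alpha\to((\beta\vee\xi)\Rightarrow\xi)\big)$$
holds iff every interval between an $\alpha$-state and a $\beta$-state contains a $\xi$-state.

**The formula.** Let $d\in\{1,2\}$, let $i,j\in\mathbb Z_3$, and let $\tau$ range over tiles. We use the *names*
$$\mathit{bot},\ \mathit{top},\ \mathit{half}_d,\ \mathit{part}_d,\ \mathit{line}_{d,i},\ \mathit{strip}_{d,i},\ \mathit{sq}_{i,j,\tau}.$$
Take an atom $e$ and an atom $s_\ell$ for each name $\ell$. The name $\ell$ abbreviates $(s_\ell\Rightarrow e)\wedge\bigwedge_{\ell'}\neg s_{\ell'}$.

Let $\varphi$ be the conjunction of $\mathit{top}$, $\neg(\mathit{bot}\Rightarrow\bot)$, all formulas $\mathsf A(\mathit{line}_{d,i}\to(\mathit{part}_d\wedge\neg\mathit{bot}))$, and all of the following.

1. $\langle\mathit{bot},\mathit{top};\mathit{half}_d\rangle$, $\langle\mathit{half}_1,\mathit{half}_2;\mathit{bot}\rangle$, $\langle\mathit{half}_1,\mathit{half}_2;\mathit{top}\rangle$.
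2. $\langle\mathit{part}_d,\mathit{top};\mathit{half}_d\rangle$, $\langle\mathit{strip}_{d,i},\mathit{bot};\mathit{half}_{3-d}\rangle$.
3. $\langle\mathit{bot},\mathit{top};\mathit{line}_{d,0}\rangle$, $\langle\mathit{line}_{d,i},\mathit{top};\mathit{strip}_{d,i}\rangle$, $\langle\mathit{strip}_{d,i},\mathit{bot};\mathit{line}_{d,i+1}\rangle$.
4. $\langle\mathit{strip}_{1,i},\mathit{strip}_{2,j};\bigvee_\tau\mathit{sq}_{i,j,\tau}\rangle$.
5. $\langle\mathit{sq}_{i,j,\tau},\mathit{sq}_{i+1,j,\tau'};\mathit{part}_1\vee\mathit{part}_2\rangle$ if $\tau,\tau'$ do not match horizontally, and likewise with $\mathit{sq}_{i,j+1,\tau'}$ if they do not match vertically.

This formula has depth three and does not contain $\triangle$.

**A finite miracle-free model gives a tiling of $\mathbb N^2$.** Let $S$ satisfy $\varphi$. Take a closest $\mathit{bot}$-state $O$ to $S$, and a closest $\mathit{top}$-state $T$ to $O$ within $[O,S]$. In $[O,T]$, the only $\mathit{bot}$-state is $O$ and the only $\mathit{top}$-state is $T$. By (F1), the interval conditions 1–5 hold within $[O,T]$, and we work there.

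Identify a state with the set of atoms on which it differs from $O$. Then $O=\emptyset$, all states considered are subsets of $T$, and $w\in[u,v]$ iff $u\cap v\subseteq w\subseteq u\cup v$.

By 1, there are $\mathit{half}_d$-states, and any $\mathit{half}_1$-state and $\mathit{half}_2$-state are complementary in $T$. So they are unique; call them $X_1$ and $X_2$. By 2, every $\mathit{part}_d$-state is included in $X_d$, and every $\mathit{strip}_{d,i}$-state includes $X_{3-d}$.

By 3, there are $\mathit{line}_{d,k\bmod3}$-states $a^d_k$ and $\mathit{strip}_{d,k\bmod3}$-states $b^d_k$, for $k\in\mathbb N$, with $a^d_k\cup a^d_{k+1}\subseteq b^d_k$. Each $a^d_k$ is a nonempty subset of $X_d$. By 4, for all $k,l$ there are a tile $\tau(k,l)$ and a state $q_{k,l}$ satisfying $\mathit{sq}_{k\bmod3,\,l\bmod3,\,\tau(k,l)}$ with
$$q_{k,l}\supseteq b^1_k\cap b^2_l\supseteq a^1_k\cup a^1_{k+1}\cup a^2_l\cup a^2_{l+1}.$$
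Every state between $q_{k,l}$ and $q_{k+1,l}$ includes $a^1_{k+1}\cup a^2_l$, so it satisfies neither $\mathit{part}_1$ nor $\mathit{part}_2$. By 5, the two tiles match. The vertical case is symmetric.

**A tiling of a torus gives a model with one equation.** Let $\tau$ tile $\mathbb Z_N^2$. By repeating it, we may assume that $3$ divides $N$. Take fresh atoms $X_d=\{x^d_k:k\in\mathbb Z_N\}$ and let $X=X_1\cup X_2$. Assign to each name $\ell$ a family $L_\ell$ of subsets of $X$, with congruences taken modulo $3$.

| Name | Members of $L_\ell$ |
|---|---|
| $\mathit{bot}$, $\mathit{top}$, $\mathit{half}_d$ | $\emptyset$, $X$, $X_d$, respectively |
| $\mathit{part}_d$ | all subsets of $X_d$ |
| $\mathit{line}_{d,i}$ | $\{x^d_k\}$ with $k\equiv i$ |
| $\mathit{strip}_{d,i}$ | $\{x^d_k,x^d_{k+1}\}\cup X_{3-d}$ with $k\equiv i$ |
| $\mathit{sq}_{i,j,\sigma}$ | $\{x^1_k,x^1_{k+1},x^2_l,x^2_{l+1}\}$ with $k\equiv i$, $l\equiv j$, $\tau(k,l)=\sigma$ |

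Let $\omega_\ell$ be a propositional formula over $X$ defining $L_\ell$, and put
$$C=\Big\{e\leftrightarrow\bigwedge_\ell(s_\ell\to\omega_\ell)\Big\}.$$
By the first observation, we may ignore all other atoms. The valuations in which every $s_\ell$ is false are then the sets $w\cup\{e\}$ with $w\subseteq X$.

If $w\in L_\ell$, the only closest $s_\ell$-state to $w\cup\{e\}$ is $w\cup\{e,s_\ell\}$. If $w\notin L_\ell$, that valuation violates $C$, so $w\cup\{s_\ell\}$ is closest and falsifies $e$. Hence the name $\ell$ holds exactly at the valuations $w\cup\{e\}$ with $w\in L_\ell$.

At $X\cup\{e\}$, all conjuncts other than 5 can now be read off the table. For 5, take squares at $(k,l)$ and $(k',l')$ with $k'\equiv k+1$ and $l'\equiv l$. If their intersection meets both $X_1$ and $X_2$, then $k'=k+1$ and $l'=l$, so their tiles match. Otherwise their intersection is a $\mathit{part}_1$-state or a $\mathit{part}_2$-state between them. The vertical case is symmetric.

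**Conclusion.** By the first observation, a formula satisfiable in any of the three classes is satisfiable in a finite miracle-free context. So for each class, the tile systems whose formula is satisfiable include all that tile a torus, and only systems that tile $\mathbb N^2$. Satisfiability is therefore undecidable.

It is also recursively enumerable. For backtracking contexts, this follows from the first observation. In a finite miracle-free context, keep the atoms of the formula and one atom for each pattern of truth values across the states, and make all others false. Keep only the laws that the formula mentions. This preserves similarity and truth, and gives a model with a finite description. Since satisfiability is recursively enumerable and undecidable, the validities are not recursively enumerable. ∎
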